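# A sharp sample threshold for the convex dual of the higher-order proximal step in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order proximal point method (HOPP) of Nabou and Necoara computes its nonconvex step from a convex dual problem. We ask how many measurements this dual needs in order to return the signal of a phase retrieval problem from a given starting point. For $m\approx\alpha n$ real Gaussian measurements we prove that there is a sharp threshold $\alpha_*$. The result covers every order of the method, every regularization parameter proportional to $\sqrt m$, and every fixed start that is positively correlated with the signal. The number $\alpha_*^{-1/2}$ is the size of the smallest perturbation of the Gaussian law that makes the infinite-sample step fail. The proof extends Gordon's min-max method to the underlying semidefinite program, whose solutions may have unbounded rank. For a start at relative distance $R\to0$ from the signal we obtain $\alpha_*-1\sim(\sqrt3R/\pi)^{2/3}$. For $m=2n$ we give explicit regions of exact recovery and of positive duality gap.

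## 1. Introduction

We study the recovery of a unit vector $x^*\in\mathbb R^n$ from the measurements $z_i=(a_i^Tx^*)^2$, $i=1:m$. Given a start $x_0$, an order $p\ge1$ and $M>0$, one step of the HOPP method of Nabou and Necoara [15] solves
$$
\mathcal P^*=\min_{x\in\mathbb R^n} f(x)+\psi(\|x-x_0\|^2),\qquad f(x)=\big\|\big((a_i^Tx)^2-z_i\big)_{i=1}^m\big\|,\quad \psi(t)=\frac{M\,t^{(p+1)/2}}{p+1}. \tag{1.1}
$$
This problem is nonconvex. With $\psi^*(\gamma)=\sup_{t\ge0}(\gamma t-\psi(t))$, put
$$
\mathcal L(x;u,\gamma)=\sum_i u_i\big((a_i^Tx)^2-z_i\big)+\gamma\|x-x_0\|^2-\psi^*(\gamma),\qquad H(u,\gamma)=\gamma I+\sum_iu_ia_ia_i^T .
$$
The *dual step* solves the convex problem
$$
\mathcal D^*=\sup\Big\{\min_x\mathcal L(x;u,\gamma):\ \|u\|\le1,\ \gamma\ge0,\ H(u,\gamma)\succ0\Big\} \tag{1.2}
$$
and returns $x^+=\gamma H(u,\gamma)^{-1}x_0$ at a maximizer. For $p=1,2$ this is the implementation in [15, Section 6.2], up to a rescaling of $M$. It is tested there with $m=2n$ Gaussian measurements.

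For small $M$, a global solution of (1.1) essentially solves the phase retrieval problem, so $\mathcal D^*=\mathcal P^*$ cannot be expected for all data (see Remark 3.2). This raises the question answered here: *how many measurements does the dual step need to reach $x^*$ from a given $x_0$?*

**Convex relaxations of phase retrieval:** Problem (1.2) is dual to a semidefinite relaxation that penalizes the distance to $x_0$. Madani et al. [12] and Cifuentes et al. [7] show that relaxations of this kind are exact near regular feasible points. Their conditions are sufficient only and do not locate a threshold. The PhaseLift relaxation uses no starting point. It is exact for $m\ge Cn$ [5], and the value $3n$ is stated in [1] on the basis of a universality argument. The linear program PhaseMax [9] does use a starting point. Its exact threshold was found in [8], and it exceeds $2n$ for every start not parallel to $x^*$.

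The analysis in [8] rests on Gordon's comparison theorem [10, 17], which describes the action of a Gaussian matrix on one vector. A semidefinite variable involves up to $n$ vectors at once. Thresholds for some other semidefinite programs have been predicted by methods of statistical physics [11]. We know of no earlier sharp result for (1.2).

**Contributions:** Let $m/n\to\alpha>1$, $M=\mu\sqrt m$ and $R=\|x_0-x^*\|$.

(i) We prove that the dual step has a *sharp threshold* $\alpha_*$ (Theorem 4.6). Above it, the step returns $x^*$ exactly. Below it, and for small $\mu$, the duality gap is of the same order as $\mathcal P^*$. The order $p$ enters only through $\mu R^{p-1}$.

(ii) We identify $\alpha_*$ through a *limit theorem for the semidefinite program* (Theorem 4.4). The $m$ measurement vectors may be replaced by the worst random vector $\xi+\delta$, where $\xi$ is standard Gaussian, $\mathbb E\,\delta\delta^T\preceq I/\alpha$ and $\delta\perp x^*,x_0$.

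(iii) We show that $\alpha_*=1+(\sqrt3R/\pi)^{2/3}(1+o(1))$ as $R\to0$ (Theorem 5.3). Unlike PhaseMax, the dual step thus approaches the limit $m=n$ as the start improves.

(iv) For $m=2n$ and small $\mu$, we show that the step is exact if $R<3-2\sqrt2$, and has a gap if $0<\langle x_0,x^*\rangle\le1/4$ (Theorem 5.4).

*Content.* Section 2 collects probabilistic tools, and Section 3 defines the limit problem. Section 4 proves the limit theorem and the threshold. Section 5 derives the explicit consequences.

## 2. Notations and preliminaries

The matrix $A$ has rows $a_i^T$, and $s_i=a_i^Tx^*$. We write "w.h.p." for "with probability tending to one", and $\mathcal W_2$ for the quadratic Wasserstein distance. In every dimension, $P$ is the orthogonal projector onto $\operatorname{span}(e_1,e_2)$, and $P^\perp=I-P$.

Let $B\in\mathbb R^{k\times l}$, $g\in\mathbb R^k$, $h\in\mathbb R^l$ and $g_0\in\mathbb R$ have independent standard normal entries, and let $\mathcal Y\subset\mathbb R^k$ be compact. Gordon's theorem [10, 17] gives
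$$
\mathbb P\Big(\min_{v,y}\max_u\,(u^TBv+g_0-u^Ty)\le0\Big)\le\mathbb P\Big(\min_{v,y}\max_u\,(g^Tu+h^Tv-u^Ty)\le0\Big),
$$
where $u,v$ are unit vectors and $y\in\mathcal Y$. Since $\mathbb P(g_0\le0)=1/2$, it follows that
$$
\mathbb P(Bv\in\mathcal Y\text{ for some unit }v)\le2\,\mathbb P\big(\operatorname{dist}(g,\mathcal Y)\le\|h\|\big). \tag{2.1}
$$

We also need sharpness of $f$ for every $\alpha>1$. It follows from a standard net argument.

**Lemma 2.1.** *Let the $a_i$ be independent $N(0,I_n)$ vectors and let $m/n\to\alpha>1$. There is $c_\alpha>0$ such that w.h.p. $\|A\|\le2\sqrt m$ and, for all $d,x\in\mathbb R^n$,*
$$
\frac1m\sum_i|s_i||a_i^Td|\ge c_\alpha\|d\|,\qquad f(x)\ge c_\alpha\sqrt m\,\operatorname{dist}(x,\{\pm x^*\}).
$$

*Proof.* The bound on $\|A\|$ is classical. Fix $\varepsilon>0$ with $(1-4\varepsilon)\alpha>1$. We claim that for small $\tau>0$ the following holds w.h.p. For every unit $v\perp x^*$ and all $\beta_1,\beta_2\in\mathbb R$, at least $\varepsilon m$ indices satisfy
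$$
|s_i|\ge\varepsilon\quad\text{and}\quad\min_l|a_i^Tv-\beta_ls_i|>\tau .
$$
W.h.p. at most $\varepsilon m$ indices have $|s_i|<\varepsilon$, and at most $\varepsilon m$ have $|a_i^Tv|>2/\sqrt\varepsilon$. If the claim fails, the minimum is at most $\tau$ for $(1-3\varepsilon)m$ of the remaining indices. Only values $|\beta_l|\le(1+2/\sqrt\varepsilon)/\varepsilon$ can contribute, so we may assume this bound.

Move $(v,\beta_1,\beta_2)$ to a $\tau$-net with $(C/\tau)^{n+1}$ points, where $C$ depends on $\varepsilon$. The vector of minima moves by at most $6\tau\sqrt m$. Hence $(1-4\varepsilon)m$ of the minima at the net point are at most $7\tau/\sqrt\varepsilon$. For a fixed net point, this has probability at most $2^m(C\tau)^{(1-4\varepsilon)m}$. A union bound proves the claim.

Write $d=\gamma x^*+\sigma v$ with $\sigma\ge0$. The first sum in the lemma is at least $\varepsilon^2\tau\sigma$ by the claim, and at least $|\gamma|/2-4\sigma$ by the triangle inequality. Together these give the first assertion. For $x=\gamma x^*+\sigma v$ we have
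$$
\frac{f(x)}{\sqrt m}\ge\frac1m\sum_i|s_i|\min_\pm|a_i^Tx\pm s_i|\ge\max\Big\{\varepsilon^2\tau\sigma,\ \tfrac12\big||\gamma|-1\big|-4\sigma\Big\},
$$
which gives the second. ∎

## 3. The dual step and its limit problem

**Assumption 1.** The following hold throughout.

1. The $a_i$ are independent $N(0,I_n)$ vectors, and $m/n\to\alpha\in(1,\infty)$.
2. We have $x^*=e_1$ and $x_0=\rho e_1+\eta e_2\ne x^*$, with $\rho>0$ and $\eta\ge0$ fixed.
3. We have $M=\mu\sqrt m$, with $\mu>0$ and $p\ge1$ fixed.

By rotation invariance, item 2 is only a choice of coordinates for a start that does not depend on $A$. Item 3 makes the two terms of (1.1) comparable. Put
$$
w=x^*-x_0,\qquad R=\|w\|,\qquad\nu=\mu R^{p-1},\qquad r(b;d,W)=2b_1\,b^Td-b^TWb .
$$
The success of the dual step is governed by the *margin*
$$
\Phi_n=\inf\Big\{\frac1\nu\Big(\frac1m\sum_i r(a_i;d,W)^2\Big)^{1/2}+\frac12\operatorname{tr}W:\ \langle w,d\rangle=1,\ W\succeq0\Big\}. \tag{3.1}
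$$

**Lemma 3.1.** *If $\Phi_n>1$, then $\mathcal D^*=\mathcal P^*=\psi(R^2)$, the supremum in (1.2) is attained, and every maximizer returns $x^*$. Moreover, for arbitrary data, every $x$ and every $W\succeq0$,*
$$
\mathcal D^*\le\big\|\big((a_i^Tx)^2+a_i^TWa_i-z_i\big)_i\big\|+\psi\big(\|x-x_0\|^2+\operatorname{tr}W\big). \tag{3.2}
$$

*Proof.* For feasible $(u,\gamma)$ we have $\min\mathcal L\le\mathcal L(x;u,\gamma)+\langle H,W\rangle$. The Cauchy–Schwarz and Fenchel inequalities then give (3.2).

Let $\gamma_0=\psi'(R^2)=\nu\sqrt m/2$ and $H=H(u,\gamma_0)$. The objective of (3.1) equals
$$
\max_{\|u\|\le1}\ \frac1{2\gamma_0}\Big(\langle H,W\rangle-2d^T(H-\gamma_0I)x^*\Big).
$$
By the minimax theorem, some $u$ in the unit ball satisfies $H\succeq0$ and $(H-\gamma_0I)x^*=-\gamma_0\Phi_nw$. If $\Phi_n>1$, then $H'=H(u/\Phi_n,\gamma_0)$ is positive definite and $H'x^*=\gamma_0x_0$. Thus $x^*$ minimizes $\mathcal L(\cdot\,;u/\Phi_n,\gamma_0)$, with value $\psi(R^2)$. Since $\mathcal D^*\le\mathcal P^*\le\psi(R^2)$, equality holds throughout.

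Finally, every feasible pair satisfies $\mathcal L(x^*;u,\gamma)\le\psi(R^2)$. At a maximizer, $x^*$ is therefore the unique minimizer of $\mathcal L$. ∎

**Remark 3.2.** Theorem 5.1 of [15] asserts strong duality for all data. Its proof treats the case where the dual supremum is attained with $H\succ0$, and some such hypothesis is needed. Take $n=2$, measurement vectors $e_1,e_2,e_1+e_2$, data $z=(1,1,2)$ and $x_0=0$. Then $\mathcal P^*\ge\min f>0$. However, (3.2) with $x=0$ and $W=I$ gives $\mathcal D^*\le\psi(2)$, which tends to $0$ with $M$.

We now define the limit problem. An *$\alpha$-model* is a random vector $b=\xi+\delta$ in some $\mathbb R^N$, $N\ge2$, such that
$$
\xi\sim N(0,I_N),\qquad\delta_1=\delta_2=0,\qquad\mathbb E\,\delta\delta^T\preceq I/\alpha .
$$
The dependence between $\xi$ and $\delta$ is arbitrary. Set
$$
\Phi(\alpha)=\inf\Big\{\frac1\nu\|r(b;d,W)\|_{L^2}+\frac12\operatorname{tr}W:\ b\text{ is an }\alpha\text{-model},\ \langle w,d\rangle=1,\ W\succeq0\Big\}. \tag{3.3}
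$$
This function is finite and nondecreasing. The threshold will be
$$
\alpha_*=\alpha_*(\rho,\eta,\nu)=\sup\big(\{1\}\cup\{\alpha>1:\Phi(\alpha)<1\}\big)\in[1,\infty]. \tag{3.4}
$$

Every model satisfies $\mathbb E\,bb^T\preceq4I$, so $\mathbb E|r(b;d,W)|\le4(\|d\|+\operatorname{tr}W)$. Models can also be truncated: for any event $\Omega$, the vector $\xi+\delta1_\Omega$ is again an $\alpha$-model. If $0\le\chi\le1$, then Cauchy–Schwarz on $\Omega^c$ gives, with an absolute constant $C$,
$$
\mathbb E\,\chi(b_1)\,r(\xi+\delta1_\Omega;d,W)^2\le\mathbb E\big[\chi(b_1)\,r(b;d,W)^21_\Omega\big]+C(\|d\|+\operatorname{tr}W)^2\,\mathbb P(\Omega^c)^{1/2}. \tag{3.5}
$$

## 4. Asymptotic analysis of the dual step

The main task is to prove $\Phi_n\to\Phi(\alpha)$. We first construct a solution of bounded rank whose value is close to $\Phi(\alpha)$. We then show that no single additional direction improves it. By convexity, no solution of any rank does.

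Fix $D_1\ge1/R$ and $D_2\ge0$. In every dimension, let
$$
\mathcal K=\{(d,W):\ \langle w,d\rangle=1,\ \|d\|\le D_1,\ W\succeq0,\ \operatorname{tr}W\le D_2\}.
$$
For a Lipschitz weight $\chi:\mathbb R\to[0,1]$, let $\ell_\chi$ be the infimum of the loss $\mathbb E\,\chi(b_1)r(b;d,W)^2$ over all $\alpha$-models and all $(d,W)\in\mathcal K$.

### 4.1. Reduction to triangular models

Call a model *triangular* if $\delta_j=\alpha^{-1/2}\varphi_j(\xi_1,\dots,\xi_{j-1})$, where the $\varphi_j$ are bounded and the nonzero ones are orthonormal in $L^2$.

**Lemma 4.1.** *The infimum $\ell_\chi$ does not change when it is restricted to triangular models.*

*Proof.* Fix a model $b=\xi+\delta$ in $\mathbb R^N$ and a pair $(d,W)\in\mathcal K$ of finite loss. By (3.5) we may assume, at arbitrarily small cost, that $\delta$ is bounded. After adding one unperturbed Gaussian coordinate to carry any extra randomness, we may write $\delta=\delta(\xi)$. Approximating in $L^4$ and multiplying by a factor close to one, we may assume that this function is bounded and continuous.

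*Step 1: construction.* We build a triangular model $b'=\xi'+\delta'$ by appending coordinates. Along with it we build isometries $V_t$ from $\mathbb R^N$ into its space, each fixing $e_1$ and $e_2$. Matrices are padded with zero rows as the dimension grows. Put
$$
g_t=V_t^T\xi'\sim N(0,I_N),\qquad S=(I-\alpha\,\mathbb E\,\delta\delta^T)^{1/2}.
$$
Let $F_t$ fix $e_1,e_2$ and map $e_3,\dots,e_N$ to newly appended coordinates with $\varphi_j=0$. Start with $V_0=F_0$.

Given $V_t$, use Gram–Schmidt to append coordinates until the span of the $\varphi_j$ contains all components of $\delta(g_t)$. The matrices $T_t=\alpha\,\mathbb E[\delta'\,\delta(g_t)^T]$ then satisfy
$$
T_t^T\delta'=\delta(g_t),\qquad T_t^TT_{t'}=\alpha\,\mathbb E[\delta(g_t)\delta(g_{t'})^T],\qquad T_t^TF_{t'}=0 .
$$
Hence $V_{t+1}=T_t+F_{t+1}S$ is an isometry fixing $e_1,e_2$, and
$$
V_{t+1}^Tb'=g_{t+1}+\delta(g_t). \tag{4.1}
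$$

*Step 2: the overlaps converge.* For $0\preceq K\preceq I$, take independent $\bar g\sim N(0,K)$ and $\zeta\sim N(0,I-K)$. Let
$$
\Psi(K)=\alpha\,\mathbb E\,\bar\delta\bar\delta^T,\qquad\text{where }\bar\delta=\mathbb E[\delta(\bar g+\zeta)\mid\bar g].
$$
By conditional Jensen, $\Psi$ is monotone in the semidefinite order. Induction gives $V_t^TV_{t'}=K_t$ for all $t<t'$, where $K_0=P$ and $K_{t+1}=P+\Psi(K_t)$. Therefore $K_t$ increases to a limit $K$ with $P\preceq K\preceq I$.

*Step 3: averaging.* Split the times $t_0+1,\dots,t_0+2L^2$ into $2L$ consecutive blocks of length $L$. Let $U_l$ be the average of $V_t$ over block $l$, and define
$$
d'=U_1d,\qquad W'=U_1WU_1^T+\frac12\sum_{l=1}^L(U_{2l-1}-U_{2l})W(U_{2l-1}-U_{2l})^T .
$$
Then $\langle w,d'\rangle=1$ and $\|d'\|\le\|d\|$. Let $t_0\to\infty$ with $L$ fixed. By Step 2,
$$
\operatorname{tr}W'\to\operatorname{tr}W+\frac1L\operatorname{tr}\big((I-K)W\big).
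$$
By (4.1), the loss of $(b',d',W')$ is the expectation of a continuous function of $g_{t_0},\dots,g_{t_0+2L^2}$ with polynomial growth. Its limit may thus be computed with $g_t=\bar g+\zeta_t$, where the $\zeta_t\sim N(0,I-K)$ are independent.

In this limit the vectors $y_t=g_t+\delta(g_t)$ have the law of $b$, and they are i.i.d. given $\bar g$. Let $\bar y$ and $\Sigma$ be their conditional mean and covariance. By (4.1), $U_l^Tb'$ differs from the block average of the $y_t$ by $O(1/L)$. Now let $L\to\infty$. Then $U_1^Tb'\to\bar y$ in $L^4$, and
$$
\sqrt{L/2}\,(U_{2l-1}-U_{2l})^Tb'=Z_l+O(L^{-1/2}).
$$
Here the $Z_l$ are conditionally i.i.d. and centered, with covariance $\Sigma$, and $\mathbb E\|Z_l\|^4$ is bounded uniformly in $L$. Consequently, in $L^2$,
$$
b'^TW'b'\to\bar y^TW\bar y+\langle W,\Sigma\rangle=\mathbb E[y_t^TWy_t\mid\bar g].
$$
Since $K\succeq P$, we have $b_1'=(y_t)_1=\bar g_1$. It follows that
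$$
r(b';d',W')\to\mathbb E[r(y_t;d,W)\mid\bar g]\quad\text{in }L^2 .
$$
By Jensen's inequality, the limiting loss is at most that of $(b,d,W)$. Rescaling $W'$ by a factor tending to one puts $(d',W')$ in $\mathcal K$. ∎

### 4.2. Triangular models inside a Gaussian matrix

**Lemma 4.2.** *Fix a triangular model in $\mathbb R^N$. On an enlarged probability space there are i.i.d. copies $b^{(i)}=\xi^{(i)}+\delta^{(i)}$ of it, and a matrix $Q\in\mathbb R^{n\times N}$ with orthonormal columns $q_1=e_1,q_2=e_2,q_3,\dots,q_N$, such that*
$$
\frac1m\sum_i\|Q^Ta_i-b^{(i)}\|^4\to0\ \text{ in probability},\qquad A(I-QQ^T)=(I-\Pi)A'(I-QQ^T).
$$
*Here $\Pi$ projects onto the span of the vectors $\Delta_j=(\delta_j^{(i)})_{i=1}^m$, and $A'$ is a standard Gaussian matrix independent of $Q$ and of the $\xi^{(i)}$.*

*Proof.* We construct $q_j$ and $\Xi_j=(\xi_j^{(i)})_{i=1}^m$ successively. Let $\Gamma_j$ project onto $\{q_1,\dots,q_j\}^\perp$, and let $\Pi_j$ project onto $\operatorname{span}(\Delta_1,\dots,\Delta_j)$. We maintain
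$$
A\Gamma_j=(I-\Pi_j)A_j\Gamma_j,
$$
with $A_j$ standard Gaussian and independent of the vectors constructed so far. Initially $A_0=A$.

At stage $j$, the vector $\Delta_j$ is already known, by triangularity. If $(I-\Pi_{j-1})\Delta_j=0$, set $h=0$, $p_j=0$ and $\tilde A=A_{j-1}$. Choose a unit vector $q_j$ in the range of $\Gamma_{j-1}$ as a function of the past, with $q_j=e_j$ for $j\le2$.

Otherwise, let $p_j$ be the normalization of $(I-\Pi_{j-1})\Delta_j$. Put $h=\Gamma_{j-1}A_{j-1}^Tp_j$ and $q_j=h/\|h\|$. Let $\tilde A$ be $A_{j-1}$ with the component $p_j^TA_{j-1}$ resampled.

In both cases $\tilde A$ is standard Gaussian, independent of the past and of $h$, and
$$
A\Gamma_{j-1}=\|h\|\,p_jq_j^T+(I-\Pi_j)\tilde A\,\Gamma_{j-1}.
$$
Set $\Xi_j=\tilde Aq_j$, and obtain $A_j$ by resampling this component of $\tilde A$. This preserves the invariant and gives
$$
Aq_j=\Xi_j+\|h\|p_j-\Pi_j\Xi_j .
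$$
The last term has Euclidean norm $O_{\mathbb P}(1)$. If $\varphi_j\neq0$, then $\|h\|^2/m\to1/\alpha$, and $\Delta_j^T\Delta_l/m\to1_{j=l}/\alpha$ by the law of large numbers. Since the $\Delta_l$ have bounded entries, $\|h\|p_j-\Delta_j\to0$ in the maximum norm, in probability. Take $A'=A_N$. ∎

**Lemma 4.3.** *In the setting of Lemma 4.2, fix $\varepsilon>0$. W.h.p., for every unit $v\perp\operatorname{range}Q$, the empirical law of $(Q^Ta_i,a_i^Tv)$ is within $\mathcal W_2$-distance $\varepsilon$ of the law of an $\alpha$-model in $\mathbb R^{N+1}$.*

*Proof.* Condition on $Q$ and the $\xi^{(i)}$. Let $\mathcal Y$ consist of all $y\in\operatorname{range}(I-\Pi)$ with $\|y\|\le2\sqrt m$ for which the empirical law of $(b^{(i)},y_i)$ is at distance at least $\varepsilon/2$ from every $\alpha$-model. This set is compact. By Lemma 4.2 and (2.1), it suffices to show that w.h.p. $\operatorname{dist}(g,\mathcal Y)>\|h\|$. Here $g$ is standard Gaussian in $\operatorname{range}(I-\Pi)$ and $h$ is standard Gaussian in $\mathbb R^{n-N}$.

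Let $y\in\operatorname{range}(I-\Pi)$ satisfy $\|y-g\|\le\|h\|$. The vector $y-g$ is orthogonal to every $\Delta_j$. The empirical second moment matrix of $(\delta^{(i)},y_i-g_i)$ is therefore block diagonal, and it is at most $(1/\alpha+o_{\mathbb P}(1))I$.

Since $\Pi$ has bounded rank, the empirical law of $(\xi^{(i)},g_i)$ tends to $N(0,I_{N+1})$ in $\mathcal W_2$. Couple it optimally with an exact Gaussian vector. Add to that vector the perturbation $(\delta^{(i)},y_i-g_i)$, multiplied by a factor $1-o_{\mathbb P}(1)$. The result is an $\alpha$-model at distance $o_{\mathbb P}(1)$ from $(b^{(i)},y_i)$, uniformly in $y$. Hence w.h.p. no such $y$ belongs to $\mathcal Y$. ∎

### 4.3. The limit of the margin

**Theorem 4.4.** *Under Assumption 1, $\Phi_n\to\Phi(\alpha)$ in probability.*

*Proof.* By Lemma 4.1 with $\chi=1$, a triangular model and a pair $(d,W)$ come arbitrarily close to the infimum (3.3). By Lemma 4.2 and the law of large numbers, the objective of (3.1) at $(Qd,QWQ^T)$ converges to their value. This proves the upper bound.

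For the lower bound, fix $\mathcal K$ and a weight $\chi$ that equals $1$ on $[-L,L]$ and vanishes outside $[-L-1,L+1]$. On $\mathbb R^m$ use the form $\langle y,y'\rangle_\chi=\frac1m\sum_i\chi(s_i)y_iy_i'$. Write $\mathbf r(d,W)=(r(a_i;d,W))_{i=1}^m$.

Fix $\varepsilon\in(0,1)$. Lemmas 4.1 and 4.2 provide $Q$ and a pair $(d_0,W_0)\in\mathcal K$ supported on $\operatorname{range}Q$. Its residual $\mathbf r_0=\mathbf r(d_0,W_0)$ satisfies $\|\mathbf r_0\|_\chi^2\le\ell_\chi+\varepsilon$ w.h.p.

*Step 1: one additional direction.* We claim that w.h.p., simultaneously for all $v\in\mathbb R^n$,
$$
\|\mathbf r(d,W)\|_\chi^2\ge\ell_\chi-\varepsilon\quad\text{for all }(d,W)\in\mathcal K\text{ supported on }\operatorname{range}Q+\mathbb Rv. \tag{4.2}
$$
Apply (3.5) with $\Omega=\{r^2\le\Theta\}$, and bound $\mathbb P(\Omega^c)$ by Markov's inequality. For $\Theta$ large enough, every model and every pair in $\mathcal K$ satisfy
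$$
\mathbb E\,\chi(b_1)\min\{r(b;d,W)^2,\Theta\}\ge\ell_\chi-\varepsilon/2 .
$$
In dimension $N+1$, the left side is $\mathcal W_2$-Lipschitz on laws with bounded second moment, uniformly over $\mathcal K$. Thus (4.2) follows from Lemma 4.3.

*Step 2: arbitrary rank.* Let $(d,W)\in\mathcal K$ be any pair whose residual $\mathbf r$ satisfies $\|\mathbf r\|_\chi^2\le\ell_\chi+1$. Take an eigendecomposition $W=\sum_j\omega_jv_jv_j^T$, and put $v=\sum_j\pm\sqrt{\omega_j}\,v_j$ with independent uniform signs. Then
$$
\|v\|^2=\operatorname{tr}W,\qquad\mathbb E_v\,vv^T=W,\qquad\mathbb E_v(a_i^Tv)^4\le3(a_i^TWa_i)^2 .
$$
Define $\mathbf u_1=\mathbf r(d,W_0)-\mathbf r_0$ and $\mathbf u_2=\mathbf r(d_0,vv^T)-\mathbf r_0$. By linearity, $\mathbf r-\mathbf r_0=\mathbf u_1+\mathbb E_v\mathbf u_2$.

Since $\|A\|\le2\sqrt m$, the vector $(2s_ia_i^Td)_i$ has $\chi$-norm at most $4(L+1)D_1$. Together with the bound on $\mathbf r$, this bounds the $\chi$-norm of $(a_i^TWa_i)_i$. The same holds for $(d_0,W_0)$. Hence $\|\mathbf u_1\|_\chi^2$ and $\mathbb E_v\|\mathbf u_2\|_\chi^2$ are at most a constant $B$ that depends on $L$ and $\mathcal K$, but not on $\varepsilon$.

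For $\theta\in(0,1)$, the vectors $\mathbf r_0+\theta\mathbf u_1$ and $\mathbf r_0+\theta\mathbf u_2$ are the residuals of
$$
\big((1-\theta)d_0+\theta d,\ W_0\big)\qquad\text{and}\qquad\big(d_0,\ (1-\theta)W_0+\theta vv^T\big).
$$
Both pairs are covered by (4.2). Therefore
$$
2\theta\langle\mathbf r_0,\mathbf u_j\rangle_\chi\ge-2\varepsilon-\theta^2\|\mathbf u_j\|_\chi^2,\qquad j=1,2.
$$
Average over the signs, add the two inequalities, and take $\theta=\sqrt\varepsilon$. This gives
$$
\|\mathbf r\|_\chi^2\ge\|\mathbf r_0\|_\chi^2+2\langle\mathbf r_0,\mathbf r-\mathbf r_0\rangle_\chi\ge\ell_\chi-\varepsilon-(4+2B)\sqrt\varepsilon .
$$

*Step 3: removing the cutoffs.* Let $\ell_1$ denote $\ell_\chi$ for $\chi=1$. By (3.5) with $\Omega=\{|b_1|\le L\}$, we have $\ell_\chi\to\ell_1$ as $L\to\infty$. Choosing first $L$ and then $\varepsilon$, we obtain
$$
\min_{\mathcal K}\frac1m\|\mathbf r(d,W)\|^2\ge\ell_1-o_{\mathbb P}(1),\qquad\text{where}\qquad\frac{\sqrt{\ell_1}}{\nu}+\frac{D_2}2\ge\Phi(\alpha). \tag{4.3}
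$$
By Lemma 2.1, w.h.p. all $d$ and all $W\succeq0$ satisfy
$$
2c_\alpha\|d\|\le\frac{\|\mathbf r(d,W)\|}{\sqrt m}+4\operatorname{tr}W. \tag{4.4}
$$
Thus the pairs with objective at most $\Phi(\alpha)+1$ in (3.1) have bounded $\|d\|$ and bounded $\operatorname{tr}W$. Apply (4.3) with one large $D_1$ and with $D_2$ in an arbitrarily fine finite grid. This gives $\Phi_n\ge\Phi(\alpha)-o_{\mathbb P}(1)$. ∎

Several ingredients of this proof are known. The recursion in Lemma 4.1 is a form of approximate message passing, and Lemma 4.2 uses the conditioning technique of Bolthausen [3] and of Bayati and Montanari [2]. Gaussian comparison after such conditioning was used by Celentano [6]. Montanari and Zhou [13, 14] obtained the Wasserstein radius $\alpha^{-1/2}$ for one-dimensional projections of Gaussian data, and studied the projections that message passing can reach. Testing optimality with one extra column goes back to Burer and Monteiro [4], and rounding with random signs appears in [16].

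The new point is that these tools give matching bounds for a semidefinite program. The recursion need not converge, because its fluctuations are absorbed into $W$.

### 4.4. The sharp threshold

It remains to exclude an interval on which $\Phi$ equals one.

**Lemma 4.5.** *If $\Phi(\alpha)=1$, then $\Phi(\alpha')<1$ for all $\alpha'\in(1,\alpha)$.*

*Proof.* Put $J=\nu^{-1}\|r(b;d,W)\|_{L^2}+\frac12\operatorname{tr}W-\langle w,d\rangle$. By homogeneity, it suffices to find an $\alpha'$-model and a pair with $J<0$. Take a minimizing sequence for (3.3). Then $J\to0$, and $\|r\|_{L^2}$ and $\operatorname{tr}W$ are bounded.

The vectors $d$ are bounded too. Indeed, let $g=\xi^Td/\|d\|$ and $u=g\,1\{|g|\le K,\ |\xi_1|\ge1/K\}$. Then
$$
K^2\,\mathbb E|b_1b^Td|\ge\mathbb E[u\,b^Td]\ge\|d\|\,\|u\|_{L^2}\big(\|u\|_{L^2}-\alpha^{-1/2}\big).
$$
For large $K$, the factor multiplying $\|d\|$ is bounded away from zero. On the other hand, $2\mathbb E|b_1b^Td|\le\|r\|_{L^2}+4\operatorname{tr}W$.

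Let $E$ be a matrix of bounded norm with $EP=0$, and put $S=I+\theta E$. Replace $(b,d,W)$ by $(S^{-T}b,\ Sd,\ SWS^T)$. This leaves $b_1$, $b_2$ and the residual unchanged. For small $\theta>0$, uniformly along the sequence, the new vector is an $\alpha'$-model with the same $\xi$. The change in $J$ is
$$
\theta\big(\operatorname{tr}(EW)-\langle w,Ed\rangle\big)+O(\theta^2).
$$
If $\operatorname{tr}(P^\perp W)\not\to0$, take $E=-P^\perp$. If $\operatorname{tr}(P^\perp W)\to0$ but $P^\perp d\not\to0$, take $E=w(P^\perp d)^T$. In either case, a fixed small $\theta$ gives $J<0$ along a subsequence.

In the remaining case, a subsequence of $(d,W)$ converges, with $W$ in nuclear norm, to a pair $(\bar d,\bar W)$ supported on $\operatorname{span}(e_1,e_2)$. The residuals approach $\bar r=r(\xi;\bar d,\bar W)$ in $L^1$. By Fatou's lemma this pair has $J\le0$, and also $\langle w,\bar d\rangle=1$.

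If $\bar r=0$, then $\bar W=e_1\bar d^T+\bar de_1^T\succeq0$. This forces $\bar d=ce_1$ with $c>0$, so $J=c\rho>0$, a contradiction. Hence $\bar r\neq0$.

Take $\delta_3=-\kappa\xi_1\bar r$, with $\kappa>0$ small enough to give a model, and $d=\bar d+\theta e_3$. The derivative of $\|r\|_{L^2}^2$ at $\theta=0$ is $-4\kappa\,\mathbb E\,\xi_1^2\bar r^2<0$. The other terms of $J$ do not depend on $\theta$. Thus $J<0$ for small $\theta>0$. ∎

**Theorem 4.6.** *Let Assumption 1 hold, and let $\alpha_*$ be given by (3.4).*

1. *If $\alpha>\alpha_*$, then w.h.p. $\mathcal D^*=\mathcal P^*$, the supremum in (1.2) is attained, and every maximizer returns $x^+=x^*$. The same holds for all smaller $M>0$.*
2. *If $\alpha<\alpha_*$, then there is $c>0$ such that w.h.p. $\mathcal D^*\le\psi(R^2)-c\sqrt m$, where $\psi(R^2)$ is the objective of (1.1) at $x^*$. If also $\mu R^p<c_\alpha$, then w.h.p. $x^*$ solves (1.1) and $\mathcal P^*-\mathcal D^*\ge c\sqrt m$.*

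*Proof.* If $\alpha>\alpha_*$, then $\Phi(\alpha)>1$ by Lemma 4.5. The first assertion follows from Theorem 4.4 and Lemma 3.1, since $\Phi_n$ can only increase when $M$ decreases.

If $\alpha<\alpha_*$, then $\Phi(\alpha)<1$. Lemmas 4.1 and 4.2 give a pair $(d,W)$ whose objective in (3.1) is w.h.p. at most $1-c'$, for some $c'>0$. For this pair, $\|d\|$ and $\frac1m\sum_i(a_i^Td)^4$ are bounded w.h.p. Insert $x=x^*-\theta d$ and the matrix $\theta W$ into (3.2):
$$
\begin{aligned}
\mathcal D^*&\le\theta\|\mathbf r(d,W)\|+O(\theta^2\sqrt m)+\psi\big(R^2-\theta(2-\operatorname{tr}W)+\theta^2\|d\|^2\big)\\
&\le\psi(R^2)-\theta c'\nu\sqrt m+O(\theta^2\sqrt m).
\end{aligned}
$$
A fixed small $\theta$ gives the stated bound.

Finally, let $D=\operatorname{dist}(x,\{\pm x^*\})$. Since $\rho>0$, we have $\|x-x_0\|\ge R-D$. By Lemma 2.1 and convexity, the objective of (1.1) at $x$ is at least $\psi(R^2)+\sqrt m\,(c_\alpha-\mu R^p)D$. This proves the last assertion. ∎

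**Remark 4.7.** The threshold depends on $(\mu,p)$ only through $\nu=\mu R^{p-1}$. Raising the order therefore has the same effect on exactness as changing $M$ at order one. Part 2 concerns fixed $\mu>0$, and we do not claim it for $M=o(\sqrt m)$.

**Remark 4.8.** Theorem 4.6 concerns starts that do not depend on the data. For other starts, (4.4) and $\|d\|\ge1/R$ give $\Phi_n\ge2c_\alpha/((\nu+8)R)$, simultaneously for all $x_0$. Hence, for every $\alpha>1$, the iterated dual step reaches $x^*$ as soon as an iterate enters a ball around $x^*$ whose radius does not depend on $n$.

## 5. Applications to explicit sample sizes

We have no closed form for (3.4) in general. It can, however, be bounded from both sides by test functions, and these bounds match asymptotically near the signal. In this section $s$ and $g$ are independent standard normal variables.

### 5.1. Two test function bounds

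**Lemma 5.1.** *Let $b$ be an $\alpha$-model, and let $\langle w,d\rangle>0$ and $q>0$. Suppose that $b_1b^Td$ is nonnegative and square integrable, and that $\vartheta=(2b_1b^Td/q)^{1/2}$ satisfies $\mathbb E(\vartheta-1)^2\le1/\alpha$. Then $\Phi(\alpha)\le q/(2\langle w,d\rangle)$.*

*Proof.* Append $k$ coordinates $b_j=\vartheta\xi_j$, with new independent Gaussians $\xi_j$. Their perturbations $(\vartheta-1)\xi_j$ are orthogonal to each other and to the old ones, so we still have an $\alpha$-model. Let $W$ be $q/k$ times the projector onto the new coordinates. Then $r=q\vartheta^2(1-\frac1k\sum_j\xi_j^2)$, which tends to $0$ in $L^2$ as $k\to\infty$. Divide $(d,W)$ by $\langle w,d\rangle$. ∎

**Lemma 5.2.** *Let $\lambda=\lambda(s,g)$ be bounded, with $\lambda\le\bar\lambda$ for some $\bar\lambda>0$, and let $\nu\|\lambda\|_{L^2}\le2$. Suppose that*
$$
\min\{\bar\lambda,\sqrt3\|\lambda\|_{L^2}\}^{1/2}+(\bar\lambda/\alpha)^{1/2}\le1, \tag{5.1}
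$$
$$
\mathbb E\lambda s^2=1-\rho,\qquad\mathbb E\lambda sg\ge\big(\eta^2+\alpha^{-1}\mathbb E\lambda^2s^2\big)^{1/2}. \tag{5.2}
$$
*Then $\Phi(\alpha)\ge1$.*

*Proof.* Take a model and a pair feasible in (3.3). Write $s=\xi_1$ and $\xi^Td=d_1s+\sigma g$, where $\sigma^2=d_2^2+\|P^\perp d\|^2$. For a unit vector $v$, the two terms in (5.1) bound the $L^2$ norms of $\lambda_+^{1/2}\xi^Tv$ and $\lambda_+^{1/2}\delta^Tv$. Hence $\mathbb E\,\lambda bb^T\preceq I$, and
$$
\frac{\|r\|_{L^2}}\nu+\frac{\operatorname{tr}W}2\ge\mathbb E[\lambda s\,b^Td]\ge(1-\rho)d_1+\sigma\,\mathbb E\lambda sg-\frac{\|\lambda s\|_{L^2}\|P^\perp d\|}{\sqrt\alpha}.
$$
By (5.2) and Cauchy–Schwarz, the right side is at least $(1-\rho)d_1+\eta|d_2|\ge\langle w,d\rangle=1$. ∎

### 5.2. Starting points close to the signal

**Theorem 5.3.** *As $R=\|x_0-x^*\|\to0$, uniformly in the direction of $x_0-x^*$ and for $\mu$ bounded above,*
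$$
\alpha_*=1+\Big(\frac{\sqrt3\,R}{\pi}\Big)^{2/3}(1+o(1)).
$$

*Proof.* Put $\varepsilon=1-1/\alpha$ and fix a small $\theta>0$. The implied constants below may depend on $\theta$. All Gaussian moments are computed in polar coordinates in the $(s,g)$ plane.

*Upper bound.* Assume $R\le(1-3\theta)\pi\varepsilon^{3/2}/\sqrt3$. Let
$$
\tau=\frac{\pi\varepsilon}{1+\theta},\qquad\lambda_0=\max\Big\{-\frac1\theta,\ \min\Big\{\frac{\tau g}s,1\Big\}\Big\}.
$$
Then $\mathbb E\lambda_0s^2=O(\tau^3)$, and
$$
\mathbb E\lambda_0sg=\tau-\frac{(1+\theta)\tau^2}\pi+O(\tau^4),\qquad\mathbb E\lambda_0^2s^2=\tau^2-\frac{4(1+\theta)\tau^3}{3\pi}+O(\tau^5).
$$
Consequently,
$$
(\mathbb E\lambda_0sg)^2-\frac1\alpha\mathbb E\lambda_0^2s^2=\frac{\pi^2\varepsilon^3}{3(1+\theta)^2}+O(\varepsilon^4).
$$
Take $\lambda=(1-\theta)(\lambda_0+c_0)$, where $c_0=(1-\rho)/(1-\theta)+O(\varepsilon^3)$ is chosen so that $\mathbb E\lambda s^2=1-\rho$. Adding $c_0$ leaves $\mathbb E\lambda_0sg$ unchanged and increases $\mathbb E\lambda_0^2s^2$ by $c_0^2+O(\varepsilon^4)$.

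We have $R^2=(1-\rho)^2+\eta^2$ and $1-3\theta<(1-\theta)/(1+\theta)$, so (5.2) holds for small $\varepsilon$. Moreover, $\sup\lambda\to1-\theta$ and $\|\lambda\|_{L^2}\to0$. Lemma 5.2 therefore gives $\alpha_*\le\alpha$.

*Lower bound.* Let $\tau=(1+\theta)\pi\varepsilon$, $s=\xi_1$, $g=\xi_3$ and $y_0=s\,(g/s-1/\tau)_+$. Up to factors $1+O(\tau^2)$,
$$
\mathbb E\,y_0g=\frac\tau\pi,\qquad\mathbb E\,y_0^2=\frac{2\tau}{3\pi},\qquad\mathbb E\,sy_0=\frac{\tau^2}{3\pi}.
$$
Put
$$
q=2(1+\theta)\,\mathbb E\,sy_0,\qquad y=y_0+\frac q{2s}1\{|s|>\varepsilon\},\qquad d=e_3+\sqrt{\frac\varepsilon3}\,\frac wR,\qquad\delta_3=y-\xi^Td .
$$
Since $\|y-y_0\|_{L^2}=O(\varepsilon^{3/2})$, for small $\varepsilon$ we get
$$
\mathbb E\,\delta_3^2=1+\frac\varepsilon3-\frac{4\tau}{3\pi}+O(\varepsilon^{3/2})\le1-\varepsilon .
$$
This defines an $\alpha$-model in $\mathbb R^3$ with $b^Td=y$ and $sy\ge0$. Also,
$$
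\mathbb E(\vartheta-1)^2\le\mathbb E|\vartheta^2-1|\le\frac1{1+\theta}+\varepsilon\le1-\varepsilon .
$$
Lemma 5.1 gives
$$
\Phi(\alpha)\le(1+o(1))(1+\theta)^3\frac{\pi\varepsilon^{3/2}}{\sqrt3R}.
$$
Thus $\alpha_*\ge\alpha$ whenever $\varepsilon$ is small and $R\ge(1+\theta)^4\pi\varepsilon^{3/2}/\sqrt3$. Letting $\theta\to0$ in the two bounds completes the proof. ∎

### 5.3. Twice as many measurements as unknowns

We end with the ratio $m=2n$ used in the experiments of [15].

**Theorem 5.4.** *Let $\kappa=(1+1/\sqrt2)^2$.*

1. *If $\kappa(1-\rho)+\kappa^2\eta^2<1/2$, then $\alpha_*<2$ for all sufficiently small $\mu$. This covers every start with $R<3-2\sqrt2\approx0.17$.*
2. *If $\rho\le1/4$, then $\alpha_*>2$ for all $\eta$, $\mu$ and $p$.*

*Proof.* Let $K=\pi(1-\kappa(1-\rho))>0$ and $\lambda=\kappa^{-1}\big(1-K(-g/s)_+\big)$. Then
$$
\kappa\,\mathbb E\lambda s^2=1-\frac K\pi,\qquad\kappa\,\mathbb E\lambda sg=\frac K2,\qquad\kappa^2\,\mathbb E\lambda^2s^2=1-\frac{2K}\pi+\frac{K^2}2 .
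$$
At $\alpha=2$, condition (5.1) holds with $\bar\lambda=1/\kappa$. The equality in (5.2) holds by the choice of $K$. The inequality in (5.2) reads $K/\pi-1/2\ge\kappa^2\eta^2$, and it is strict by assumption.

Now replace $(-g/s)_+$ by its minimum with a large constant. Take $\alpha$ slightly below $2$, replace $\kappa$ by $(1+\alpha^{-1/2})^2$, and adjust $K$ to keep the equality. Conditions (5.1) and (5.2) persist, and $\lambda$ is now bounded. For small $\mu$, Lemma 5.2 gives $\alpha_*\le\alpha<2$.

If $R<3-2\sqrt2=1/(2\kappa)$, then $t=\kappa(1-\rho)$ satisfies $t+\kappa^2\eta^2<t+\frac14-t^2\le\frac12$. This proves the first assertion.

For the second, apply Lemma 5.1 with $\delta=0$, $d=e_1$ and $q=2/1.16^2$. Then $\vartheta=1.16|s|$, and
$$
\mathbb E(\vartheta-1)^2=1+1.16^2-2.32\sqrt{2/\pi}<0.495,\qquad\frac q{2\langle w,d\rangle}\le\frac4{3\cdot1.16^2}<1 .
$$
Hence $\alpha_*\ge1/0.495>2$. ∎

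**Remark 5.5.** At $m=2n$ and for small $\mu$, the exact step (1.1) reaches $x^*$ from any fixed start with $\rho>0$. The dual step agrees with it near the signal, but has a gap of order $\sqrt m$ from weakly correlated starts. From such starts, the convergence rate proved in [15] for exact steps does not transfer to the convex implementation.
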